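# Minimax Regret of Risk-Sensitive Reinforcement Learning from Corrupted Comparisons with Finitely Many Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni and Lai bound the static conditional value-at-risk (CVaR) regret of reinforcement learning with human feedback by $\widetilde O(\frac d\kappa\sqrt{K/\alpha}+\frac{dC}{\kappa\alpha})$. Here $K$ counts episodes, $C$ counts flipped labels, $d$ is the feature dimension, $\alpha$ is the risk level and $\kappa$ is the slope of the preference link. We determine how far this bound can be improved when the learner chooses among $N$ policies. For normalized rewards and regular links, including the logistic link, we find the minimax regret up to logarithmic factors for all values of these parameters, with no burn-in condition. In the corruption term, $d$ can be replaced by $\min\{N,d\}$. In the statistical term it cannot: two policies already cost $\sqrt{dK}$. When $d$ is unrestricted, the minimax regret is $\widetilde\Theta(\min\{K,\sqrt{NK}+K^{3/4}+NC\})$ for every fixed $\alpha<1$, and the $K^{3/4}$ term disappears at $\alpha=1$. For $N\le d$, the optimal rate is attained by a new algorithm that needs no transition model. The algorithm of Ni and Lai can miss it by a factor $\sqrt d$, however it is tuned.

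## I. Introduction

In reinforcement learning with human feedback (RLHF), the learner never sees the return of a trajectory. It sees a noisy comparison, which an attacker may have altered. Under a CVaR objective, it must infer from these bits both which trajectories are the worst and how bad they are.

Ni and Lai [1] study this problem with linear rewards and one comparison per episode against a fixed reference. With known transitions, their algorithm WSP-CVaR-RLHF has leading regret
$$\widetilde O\Big(\frac d\kappa\sqrt{\frac K\alpha}+\frac{dC}{\kappa\alpha}\Big).\tag{1}$$
They give no lower bound. Both terms are linear in $d$, even when the choice is among a short list of policies, as in their nine-controller experiment. If returns were observed, choosing among $N$ policies would cost $\widetilde O(\sqrt{NK/\alpha})$ regardless of the features [2]. We ask whether $N$ can replace $d$ in (1).

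Two properties of CVaR decide the answer. First, it is not smooth in the reward. If a policy's features are uniform on $\{\pm e_1,\dots,\pm e_d\}$, its CVaR at level $1/2$ is $-\|\theta\|_1/d$, which is almost as hard to estimate as the individual coordinates of $\theta$. Second, CVaR is a minimum of linear functionals, so upper confidence bounds on it are cheap. The first property forces a dimension-dependent cost. The second lets the learner pay that cost once for all policies.

**Our contribution:** Let $\bar\alpha=\min\{\alpha,1-\alpha\}$ and
$$\Gamma=\min\{N,\ d\log N,\ d^2\},\qquad D=\min\{d,\ \kappa\sqrt{\bar\alpha K}\}.$$
We prove that, up to factors polylogarithmic in $dK$, the minimax regret is
$$\mathsf R=\min\Big\{K,\ \underbrace{\frac1\kappa\sqrt{\frac{\Gamma K}{\alpha}}}_{\text{exploration}}+\underbrace{\frac{\sqrt{D\bar\alpha K}}{\kappa\alpha}}_{\text{locating the tail}}+\underbrace{\frac{\min\{N,d\}\,C}{\kappa\alpha}}_{\text{corruption}}\Big\}.\tag{2}$$

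- The middle term is absent if $\alpha=1$ or if returns are observed. It does not depend on $N$. For two policies and large $d$, it raises the regret from $\sqrt K$ to $K^{3/4}$.
- With two policies, a flip costs $1/(\kappa\alpha)$ in every dimension. WSP-CVaR-RLHF can pay $\sqrt d$ times as much, for any ridge parameter and clipping threshold.
- For $N\le d$, the rate is attained without knowing the transition kernel, and with no dependence on the horizon or the numbers of states and actions.
- For $N\ge e^d$, the rate is (1) capped at $K$, so (1) is optimal for unrestricted policy classes.

**Related work:** For *CVaR with observed returns*, near-minimax bounds appear in [2], [3]. For *risk-neutral learning under corruption*, Di, He and Gu [4] obtain the tight rate $(d\sqrt K+dC)/\kappa$ in dueling bandits. For linear bandits with $N$ arms, the known upper bound is $\widetilde O(\sqrt{dK\log N}+dC)$ [6], [7]. The first and third terms of (2) are the CVaR counterparts of these results. Their lower bounds adapt the standard constructions of [2], [5], [15].

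Our lower bound for the middle term uses moment matching from *nonsmooth functional estimation* [8], [9]. Functionals of a distribution of latent means are studied in [10], where each unit can be sampled repeatedly. Abe and Long [11] obtain a $K^{3/4}$ rate for risk-neutral linear bandits whose actions change in every round. Here it arises with two fixed policies.

Our algorithms combine several known tools: a no-regret player for the CVaR envelope [12], online quantile tracking [13], the GLM-tron update [14], optimal-design elimination [15], bounded-influence one-step estimation [16] and minimum-distance estimation [17].

**Outline:** Sections II and III set up the problem. Section IV gives the algorithm for small classes, and Section V analyzes it. Section VI treats large classes. Section VII states the lower bounds and the minimax theorem, and Section VIII concludes. Proofs are in the appendices.

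## II. Preliminaries

### A. Episodic Markov Decision Processes

We work with an MDP that has finitely many states and actions, horizon $H$ and a fixed initial state. A policy $\pi$, possibly history dependent, induces a law $P_\pi$ on the finite set of trajectories.

### B. Static CVaR

For $\alpha\in(0,1]$,
$$\operatorname{CVaR}_\alpha(X)=\max_b\Big\{b-\frac1\alpha\mathbb E(b-X)^+\Big\}=\min_{0\le q\le1/\alpha,\ \mathbb Eq=1}\mathbb E[qX].\tag{3}$$
Any $\alpha$-quantile of $X$ attains the maximum. Throughout, we write
$$n=\alpha K,\qquad \bar n=\bar\alpha K,\qquad \Lambda=4\log(2K).$$
The map $\operatorname{clip}$ is the projection onto $[-1,1]$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## III. Model and Problem Formulation

### A. Reward Model and Preference Feedback

We use the model of [1] with the parameter set normalized to the Euclidean unit ball $\Theta\subset\mathbb R^d$.

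**Assumption III.1 (Linear reward).** The return relative to the reference trajectory is $r(\tau)=\langle\theta^\star,z(\tau)\rangle$ for an unknown $\theta^\star\in\Theta$. The known feature $z(\tau)$ is a sum of reference-centered stage features, and $\|z(\tau)\|\le1$.

**Assumption III.2 (Regular link).** The known link satisfies $\sigma(x)+\sigma(-x)=1$. On $[-1,1]$ it is twice differentiable, with $0<\kappa\le\sigma'\le\min\{2\kappa,1/4\}$ and $|\sigma''|\le\kappa$.

This is stronger than the link assumption in [1]. It holds for $\sigma(x)=(1+e^{-\beta x})^{-1}$ with $0<\beta\le1$ and $\kappa=\beta/6$. Values outside $[-1,1]$ do not affect the labels, so we redefine $\sigma$ there by continuing it with slope $\kappa$. Then $\sigma([-2,2])\subseteq[0,1]$.

### B. Adversarial Post-Label Corruption

In episode $k$, the learner executes $\pi_k$ and observes $\tau_k$. Write $z_k=z(\tau_k)$ and $r_k=r(\tau_k)$. A clean label $L_k\sim\operatorname{Ber}(\sigma(r_k))$ is drawn with fresh randomness. An adversary who knows $\theta^\star$ and the whole past, including $L_k$, then chooses the observed bit $O_k$. It must satisfy $\sum_k|O_k-L_k|\le C$ on every path. As in [1], the learner knows $C$.

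### C. Regret Formulation

The learner chooses from a class $\Pi$ of at most $N$ policies, where $N\ge2$. Let $J(\pi)$ be the CVaR of $r$ under $P_\pi$, let $J^\star=\max_{\pi\in\Pi}J(\pi)$, and set
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(J^\star-J(\pi_k)\big).$$
Taking $\Pi$ to be all deterministic history-dependent policies recovers the regret of [1]. The minimax regret with known transitions is
$$\mathfrak R(N,d)=\sup_{\text{MDP},\,z,\,\Pi}\ \inf_{\text{learner}}\ \sup_{\theta^\star,\,\text{adversary}}\mathbb E\operatorname{Regret}(K).$$

## IV. Tail-Tracking UCB Algorithm

### A. Why Track the Tail?

By (3), any guess of a policy's lower tail that has mass $\alpha$ gives an upper bound on its CVaR. Optimism therefore survives a wrong guess, provided its mass is right. The algorithm controls that mass with one scalar threshold per policy.

What remains is to decide whether a trajectory lies below the threshold. This is a classification problem, and one classifier can serve all policies. Its loss is bounded, so a flip changes its regret by at most one, whatever the geometry of the features.

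### B. Parameters and Updates

Assume $N\le n$, since otherwise Theorem V.4 holds for any learner. Set
$$\gamma=\sqrt{N/n},\qquad W(t)=\gamma\alpha t+\Lambda/\gamma+C,\qquad \omega=\mathbf 1\{\alpha>1/2\},$$
$$M=\bar n+2\sqrt{Nn},\quad D'=\min\{d,\kappa\sqrt M\},\quad \mu=\sqrt{D'/M},\quad \varsigma=\mu/\kappa,\quad \eta=\varsigma\sqrt{2\Lambda}.$$
Both $\gamma$ and $\mu$ are at most one.

**Algorithm 1 (Tail-Tracking UCB).** Initialize $\nu_1=\mathcal N(0,(\varsigma^2+1/d)I_d)$. For each $\pi$, set $t_\pi=S_\pi=b_\pi=0$ and $v_\pi=0\in\mathbb R^d$. In episode $k$:

1. **Selection.** Execute a policy $\pi=\pi_k$ maximizing the index $(S_\pi+6W(t_\pi)/\kappa)/t_\pi$, read as $+\infty$ if $t_\pi=0$. Put $b_k=b_\pi$ and observe $z_k$.
2. **Tail weight.** Set $p_k=\int I_k\,d\nu_k$, where
$$I_k(\vartheta)=\mathbf 1\{\operatorname{clip}(\langle\vartheta,z_k\rangle+(1-2\omega)\eta)<b_k\}.$$
3. **Return estimate.** Receive $O_k$ and set
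$$\hat r_k=\langle v_\pi,z_k\rangle,\qquad Y_k=\hat r_k+\frac{O_k-\sigma(\hat r_k)}{\sigma'(\hat r_k)}.$$
4. **Policy update.** Add $1$ to $t_\pi$, add $p_kY_k$ to $S_\pi$, and add $\gamma(\alpha-p_k)$ to $b_\pi$. Replace $v_\pi$ by the projection onto $\Theta$ of $v_\pi+\gamma p_k(O_k-\sigma(\hat r_k))z_k$.
5. **Classifier update.** Set $d\nu_{k+1}\propto\exp\{-\mu I_k(\vartheta)(O_k-\sigma(b_k))\}\,d\nu_k$.

## V. Regret Analysis for Small Policy Classes

We compare $\sum_kp_kr_k$ first with the optimal value and then with the values of the executed policies. Appendix A contains the proofs. Let $\sum^{\pi,t}$ denote a sum over the first $t$ executions of $\pi$.

**Lemma V.1 (Tail mass).** On every path, $|b_k|\le2$ and $|\sum^{\pi,t}(p_k-\alpha)|\le2/\gamma$. Moreover,
$$\Big|\sum_k(p_k-\alpha)\Big|\le2\sqrt{Nn},\qquad \sum_k|p_k-\omega|\le M,\qquad \sum_k(p_k-\alpha)b_k\le2\sqrt{Nn}.$$

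**Lemma V.2 (Optimism).**
$$\mathbb E\sum_k(\alpha J^\star-p_kr_k)\le\frac c\kappa\big(\Lambda\sqrt{Nn}+NC\big).$$

This lemma does not use the accuracy of the classifier, and it does not involve $d$. The dimension enters only through the next lemma.

**Lemma V.3 (Cost of locating the tail).**
$$\mathbb E\sum_k\big(p_kr_k-\alpha J(\pi_k)\big)\le\frac c\kappa\big(\Lambda\sqrt{Nn}+\Lambda\sqrt{D\bar n}+C\big).$$

Adding the two bounds and dividing by $\alpha$ gives the following.

**Theorem V.4 (Small classes).** Under Assumptions III.1 and III.2, and without knowledge of the transition kernel, Algorithm 1 satisfies
$$\mathbb E\operatorname{Regret}(K)\le\frac c{\kappa\alpha}\big(\Lambda\sqrt{Nn}+\Lambda\sqrt{D\bar n}+NC\big).$$

## VI. Extension to Large Policy Classes

When $N>d$, exploration must also be shared among policies. We now assume a known kernel and put $d_N=\min\{d,\log N\}$. Appendix B contains the proofs.

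### A. Tail Designs

Fix a set $\mathcal B\subseteq\Pi$ of surviving policies and an integer $1\le t\le n$. Let $\mathcal Q$ be the convex hull of the laws $q\,dP_\pi$, where $\pi\in\mathcal B$ and $q$ is feasible in (3).

To draw from $\xi\in\mathcal Q$, sample a component $(\pi,q)$, execute $\pi$, and accept the trajectory with probability $\alpha q(\tau)$. One accepted draw takes $1/\alpha$ episodes on average.

**Lemma VI.1 (Clipped design).** There are $\xi\in\mathcal Q$ and a symmetric matrix $G\succ0$ such that, with $w(z)=\min\{1,\sqrt d/\|Gz\|\}$,
$$G^{-2}=\mathbb E_\xi[w\,zz^\top]+I_d/t,\qquad \max_{\xi'\in\mathcal Q}\mathbb E_{\xi'}\|Gz\|\le\tfrac32\sqrt d.$$

### B. Estimator and Elimination

Linearizing the link leaves a quadratic remainder, which usually leads to a burn-in condition. We avoid this with a pilot estimate whose error is controlled at all scales, independently of $d$.

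**Lemma VI.2 (Pilot).** From $t$ labeled draws from $\xi$, one can construct $\tilde\theta\in\Theta$ such that, with probability at least $1-e^{-\Lambda}$, every power of two $s\in[1/t,1]$ satisfies
$$\xi\big(|\langle\theta^\star-\tilde\theta,z\rangle|>s\big)\le\frac{c\Lambda}{\kappa^2s^4t}+\frac{cC}{\kappa st}.$$

With $t$ further draws, set
$$\hat\theta=\tilde\theta+\frac{G^2}t\sum_{i=1}^tw(z_i)z_i\,\frac{O_i-\sigma(\langle\tilde\theta,z_i\rangle)}{\sigma'(\langle\tilde\theta,z_i\rangle)}.\tag{4}$$
Let $\hat J(\pi)$ be the CVaR of $\operatorname{clip}\langle\hat\theta,z\rangle$ under $P_\pi$.

**Lemma VI.3 (Uniform evaluation).** With probability at least $1-3e^{-\Lambda}$,
$$\max_{\pi\in\mathcal B}|\hat J(\pi)-J(\pi)|\le\varepsilon_t:=\frac c\kappa\Big(\Lambda^{3/2}\sqrt{\frac{d\,d_N}t}+\frac{dC}t\Big).$$

**Algorithm 2 (Tail-Design Elimination).** Start with $\mathcal B=\Pi$. For $t=1,2,4,\dots$ with $t\le n$, compute $\hat J$ from fresh draws and remove every $\pi$ with $\hat J(\pi)<\max_{\mathcal B}\hat J-2\varepsilon_t$. Afterwards, execute any survivor. Stop at episode $K$.

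**Theorem VI.4 (Large classes).** Under Assumptions III.1 and III.2, Algorithm 2 satisfies
$$\mathbb E\operatorname{Regret}(K)\le\frac c{\kappa\alpha}\big(\Lambda^{3/2}\sqrt{d\,d_N\,n}+\Lambda dC\big).$$

## VII. Lower Bounds and the Minimax Rate

All lower bounds use *controller MDPs*. These have $H=2$ and a known kernel. The first action selects a controller, which draws an outcome, and the feature depends only on that outcome. The reference is a reachable outcome with feature zero.

By (3), CVaR is convex in the law of the return, so mixing controllers within an episode cannot reduce expected regret. The bounds therefore hold when all policies are allowed, as in [1]. Appendix C contains the proofs.

**Theorem VII.1 (Two policies).** There is an absolute constant $D_0$ such that, whenever $D\ge D_0$, some MDP with two controllers forces every learner to have worst-case expected regret at least
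$$\frac{\sqrt{D\bar n}}{c\,\kappa\alpha\log D},$$
even if no label is flipped.

**Proposition VII.2 (Exploration and corruption).** For $d\ge3$,
$$\mathfrak R(N,d)\ge\frac1c\min\Big\{K,\ \frac{\sqrt{\Gamma n/\log d}+\min\{N,d\}C}{\kappa\alpha}\Big\}.$$
If $N<d$, the factor $\log d$ can be omitted.

**Theorem VII.3 (Minimax regret).** For every link satisfying Assumption III.2 and all $N\ge2$, $d\ge3$, $K\ge1$, $C\ge0$ and $\alpha\in(0,1]$,
$$\frac{\mathsf R}{c\log d}\le\mathfrak R(N,d)\le c\log^2(dK)\,\mathsf R.$$

**Corollary VII.4 (Dimension-free rate).** Fix the link and $\alpha$. Up to factors logarithmic in $K$,
$$\sup_d\mathfrak R(N,d)\asymp\begin{cases}\min\{K,\ \sqrt{NK}+K^{3/4}+NC\},&\alpha<1,\\ \min\{K,\ \sqrt{NK}+NC\},&\alpha=1.\end{cases}$$

The improvement over (1) cannot be obtained from a sharper analysis of the algorithm in [1].

**Proposition VII.5 (Suboptimality of WSP-CVaR-RLHF).** Let $n\ge d\ge2$ and $C\ge1$. There is an instance with two controllers on which WSP-CVaR-RLHF, run with budget $C$, any $\lambda,\chi>0$ and any $\delta_{\rm cs}\le1/2$, has expected regret at least
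$$\frac1c\min\Big\{\frac K{\sqrt d},\ \frac{\sqrt d\,C}{\kappa\alpha}\Big\}.$$

For $C=\lceil\sqrt{dn}\rceil$ and $n\ge d^3/\kappa^2$, this exceeds $\mathsf R$ at $N=2$ by a factor of order $\sqrt d$.

## VIII. Conclusion

We have determined, up to logarithmic factors, the minimax CVaR regret under flipped comparisons for policy classes of every size. The cost of a flip is governed by $\min\{N,d\}$. The cost of locating the tail is governed by the reward model, and it persists with two policies and clean labels.

Our results concern expected regret, a known flip budget and links that do not saturate on the reward range. The algorithms are not claimed to be computationally efficient. Whether the corruption cost $NC/(\kappa\alpha)$ can be attained in polynomial time remains open.

## Appendix A: Proofs for Small Policy Classes

### A. Proof of Lemma V.1

If $b_k>1$, then $p_k=1$ and the threshold does not increase. If $b_k\le-1$, then $p_k=0$ and it increases. Each step has size at most one, so the thresholds stay in $[-2,2]$.

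After $t$ executions, $b_\pi=\gamma\sum^{\pi,t}(\alpha-p_k)$. This gives the bound $2/\gamma$, and summing over policies gives $2N/\gamma=2\sqrt{Nn}$. The numbers $p_k-\omega$ all have the same sign and $|\alpha-\omega|=\bar\alpha$, so $\sum_k|p_k-\omega|\le M$.

Finally, telescoping the squared thresholds from zero gives
$$\sum_k(p_k-\alpha)b_k\le\frac\gamma2\sum_k(p_k-\alpha)^2\le\frac\gamma2\sum_k(p_k+\alpha)\le2\gamma n,$$
because $\sum_kp_k\le3n$. ∎

### B. Proof of Lemma V.2

Write $W=W(t)$. Lemma V.1 gives $\gamma\sum^{\pi,t}p_k\le\gamma\alpha t+2\le W$.

*Label noise.* Let $a_k\in[-1,1]$ be determined before $L_k$ is drawn. By Hoeffding's lemma,
$$\exp\Big\{\pm\gamma\sum\nolimits^{\pi,t}p_ka_k(L_k-\sigma(r_k))-\frac{\gamma^2}8\sum\nolimits^{\pi,t}p_k\Big\}$$
is a supermartingale. Ville's inequality and the flip budget imply that, with probability at least $1-2e^{-\Lambda}$, for all $t$,
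$$\Big|\sum\nolimits^{\pi,t}p_ka_k(O_k-\sigma(r_k))\Big|\le W/8+\Lambda/\gamma+C\le2W.\tag{5}$$
We use (5) for every $\pi$, with $a_k=(r_k-\hat r_k)/2$ and with $a_k=\kappa/\sigma'(\hat r_k)$.

*Return estimates.* Expanding $\|v_\pi-\theta^\star\|^2$ along the projected updates gives
$$\sum\nolimits^{\pi,t}p_k(O_k-\sigma(\hat r_k))(r_k-\hat r_k)\le\frac1{2\gamma}+\frac\gamma2\sum\nolimits^{\pi,t}p_k\le W.$$
Since $\sigma'\ge\kappa$, (5) yields $\kappa\sum^{\pi,t}p_k(r_k-\hat r_k)^2\le5W$. By Taylor's theorem, $Y_k-r_k$ differs from $(O_k-\sigma(r_k))/\sigma'(\hat r_k)$ by at most $(r_k-\hat r_k)^2/2$. Hence
$$\Big|\sum\nolimits^{\pi,t}p_k(Y_k-r_k)\Big|\le5W/\kappa.\tag{6}$$

*Validity of the index.* Let $\pi^\star$ be optimal, and let $b^\star\in[-1,1]$ attain its maximum in (3). Under $\pi^\star$, the variable $X_k=(b^\star-r_k)^+$ lies in $[0,2]$. Its mean is $\alpha(b^\star-J^\star)\le2\alpha$, so its second moment is at most $4\alpha$.

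Apply $e^x\le1+x+x^2$ to $x=\gamma X_k/2\le1$, and then Ville's inequality. With probability at least $1-e^{-\Lambda}$, for all $t$,
$$\sum\nolimits^{\pi^\star,t}X_k\le\alpha t(b^\star-J^\star)+2\gamma\alpha t+2\Lambda/\gamma.$$
Because $p_k\in[0,1]$, we have $p_kr_k\ge p_kb^\star-X_k$. With Lemma V.1, this gives $\sum^{\pi^\star,t}p_kr_k\ge\alpha tJ^\star-3W$. By (6) and $\kappa\le1/4$, the index of $\pi^\star$ is always at least $\alpha J^\star$.

*Summation.* Suppose $\pi$ is executed $T\ge1$ times. Its index was at least $\alpha J^\star$ at its last selection. Apply (6) to the first $T-1$ executions and bound the last term by $2$:
$$\sum\nolimits^{\pi,T}(\alpha J^\star-p_kr_k)\le11W(T)/\kappa+2.$$
Summing over $\pi$ gives $c(\Lambda\sqrt{Nn}+NC)/\kappa$. The events used above fail with total probability at most $(4N+1)e^{-\Lambda}\le1/(2K)$, and the sum never exceeds $2K$. ∎

### C. Proof of Lemma V.3

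*Reduction to classification.* Put $b_k'=b_k-2(1-2\omega)\eta$, which is fixed before $\tau_k$ is drawn. By (3), $\alpha J(\pi_k)$ is at least the conditional mean of $\alpha b_k'-(b_k'-r_k)^+$. Define
$$E_k=p_k(r_k-b_k')+(b_k'-r_k)^+.$$
Using Lemma V.1,
$$\mathbb E\sum_k(p_kr_k-\alpha J(\pi_k))\le\mathbb E\sum_k\big[(p_k-\alpha)b_k'+E_k\big]\le2\sqrt{Nn}+2\eta M+\mathbb E\sum_kE_k.\tag{7}$$

Let $g_k=\sigma(r_k)-\sigma(b_k)$, $g_k'=\sigma(r_k)-\sigma(b_k')$ and $m_k=\min_{i\in\{0,1\}}(i-\omega)g_k'$. The quantity $E_k$ equals $p_k|r_k-b_k'|$ if $r_k\ge b_k'$, and $(1-p_k)|r_k-b_k'|$ otherwise. The slope of $\sigma$ lies in $[\kappa,2\kappa]$, so
$$\kappa E_k\le(p_k-\omega)g_k'-m_k\le(p_k-\omega)g_k-m_k+4\kappa\eta|p_k-\omega|.\tag{8}$$

*Comparator.* We claim that $|\langle\vartheta-\theta^\star,z_k\rangle|\le\eta$ implies $(I_k(\vartheta)-\omega)g_k\le m_k$.

- If $\omega=0$, the clipped score lies in $[r_k,r_k+2\eta]$. Thus $I_k=1$ implies $g_k<0$. Also, $g_k'<0$ implies $I_k=1$, and $g_k\le g_k'$.
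- If $\omega=1$, the clipped score lies in $[r_k-2\eta,r_k]$. Thus $I_k=0$ implies $g_k\ge0$. Also, $g_k'>0$ implies $I_k=0$, and $g_k\ge g_k'$.

This proves the claim. For arbitrary $\vartheta$, we have $(I_k-\omega)g_k-m_k\le2$, since $m_k\ge-|g_k|\ge-1$.

Take $\nu^\star=\mathcal N(\theta^\star,\varsigma^2I_d)$ and $\bar I_k=\int I_k\,d\nu^\star$. Under $\nu^\star$, the hypothesis of the claim fails with probability at most $2e^{-\Lambda}$. Therefore (8) gives
$$\kappa E_k\le(p_k-\bar I_k)g_k+4\kappa\eta|p_k-\omega|+4e^{-\Lambda}.\tag{9}$$

*Exponential weights.* Step 5 is exponential weighting with losses $\ell_k=(I_k-\omega)(O_k-\sigma(b_k))\in[-1,1]$, since the shift by $\omega$ cancels on normalization. These losses satisfy $\int\ell_k^2\,d\nu_k\le|p_k-\omega|$. The Gibbs variational inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$-\mu\sum_k\int\ell_k\,d\nu^\star-\operatorname{KL}(\nu^\star\|\nu_1)\le\log\int e^{-\mu\sum_k\ell_k}d\nu_1\le-\mu\sum_k\int\ell_k\,d\nu_k+\mu^2M.$$
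Hence $\sum_k(p_k-\bar I_k)(O_k-\sigma(b_k))\le\operatorname{KL}(\nu^\star\|\nu_1)/\mu+\mu M$. Replacing $O_k$ by $L_k$ costs at most $C$. Since $p_k$, $\bar I_k$ and $b_k$ are determined before $L_k$,
$$\mathbb E\sum_k(p_k-\bar I_k)g_k\le\operatorname{KL}(\nu^\star\|\nu_1)/\mu+\mu M+C.\tag{10}$$

*Parameters.* Because $\|\theta^\star\|\le1$,
$$\operatorname{KL}(\nu^\star\|\nu_1)\le\frac d2\log\Big(1+\frac1{d\varsigma^2}\Big)=\frac d2\log\Big(1+\frac{\kappa^2M}{dD'}\Big)\le\Lambda D'.$$
The last step uses $M\le3K$ if $D'=d$, and $\log(1+x)\le x$ otherwise. Also, $\mu M=\sqrt{D'M}$ and $\kappa\eta M=\sqrt{2\Lambda D'M}$. Thus (7), (9) and (10) give the bound $c(\Lambda\sqrt{D'M}+\sqrt{Nn}+C)/\kappa$.

If $M\le2\bar n$, then $\sqrt{D'M}\le2\sqrt{D\bar n}$. Otherwise $\sqrt{D'M}\le M\le4\sqrt{Nn}$. ∎

## Appendix B: Proofs for Large Policy Classes

### A. Proof of Lemma VI.1

Let $h(x)=x^2/2$ for $0\le x\le\sqrt d$, and $h(x)=\sqrt d\,x-d/2$ for larger $x$. Consider
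$$\Psi(G,\xi)=\mathbb E_\xi h(\|Gz\|)+\frac{\|G\|_F^2}{2t}-\log\det G.$$
This function is linear in $\xi$ on the compact convex set $\mathcal Q$, and convex in symmetric $G\succ0$. It tends to infinity, uniformly in $\xi$, as an eigenvalue of $G$ tends to $0$ or $\infty$. It therefore has a saddle point $(G,\xi)$.

With $V=\mathbb E_\xi[wzz^\top]+I_d/t$, stationarity in $G$ reads $GV+VG=2G^{-1}$. Diagonalizing $G$ shows that $V=G^{-2}$. For every $\xi'\in\mathcal Q$,
$$\mathbb E_{\xi'}h(\|Gz\|)\le\mathbb E_\xi h(\|Gz\|)\le\mathbb E_\xi[w\|Gz\|^2]\le\operatorname{tr}(GVG)=d.$$
Now use $\sqrt d\,x\le h(x)+d/2$. ∎

### B. Proof of Lemma VI.2

*Nets.* The dual Sudakov inequality [18] states that, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball has an $\epsilon$-net of log-cardinality at most $c(\mathbb E\|g\|_*/\epsilon)^2$, where $g$ is standard Gaussian.

Take $\|u\|_*=(\mathbb E_\xi|\langle u,z\rangle|^\Lambda)^{1/\Lambda}$, so that $\mathbb E\|g\|_*\le\sqrt\Lambda$, and take $\epsilon=s/(8e)$. We obtain a net of log-cardinality at most $c\Lambda/s^2$. By Markov's inequality, each $\theta\in\Theta$ has a net point $u$ with $\xi(|\langle\theta-u,z\rangle|>s/8)\le e^{-\Lambda}$.

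*Tests.* For each scale $s$ and each pair $u,u'$ in its net, define
$$f(z)=\operatorname{sign}\langle u-u',z\rangle\cdot\mathbf 1\{|\langle u-u',z\rangle|>s/2\}.$$
Apply Bernstein's inequality to the clean labels, take a union bound, and account for the flips. With probability at least $1-e^{-\Lambda}$, the choice $\theta=\theta^\star$ satisfies all the inequalities
$$\Big|\frac1t\sum_if(z_i)O_i-\mathbb E_\xi[f\,\sigma(\langle\theta,z\rangle)]\Big|\le c\sqrt{\frac{\Lambda\,\mathbb E_\xi|f|}{s^2t}}+\frac{c\Lambda}{s^2t}+\frac Ct.\tag{11}$$
Let $\tilde\theta$ be any point of $\Theta$ that satisfies them, or zero if there is none.

*Error.* Put $v=\theta^\star-\tilde\theta$, and let $f$ be the test formed from the net points of $\theta^\star$ and $\tilde\theta$. Outside a set of mass $2e^{-\Lambda}\le1/t$, two implications hold: $|\langle v,z\rangle|>s$ implies $f\ne0$, and $f\ne0$ implies $f\langle v,z\rangle\ge s/4$. Hence
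$$\frac{\kappa s}4\mathbb E_\xi|f|-\frac2t\le\mathbb E_\xi\big[f\cdot\big(\sigma(\langle\theta^\star,z\rangle)-\sigma(\langle\tilde\theta,z\rangle)\big)\big].$$
The right side is at most twice the bound in (11). Solving for $\mathbb E_\xi|f|$ and using $\xi(|\langle v,z\rangle|>s)\le\mathbb E_\xi|f|+1/t$ proves the claim. ∎

### C. Proof of Lemma VI.3

We may assume $t\ge d\,d_N$, since otherwise $\varepsilon_t\ge2$. Condition on a pilot satisfying Lemma VI.2, and put $v=\theta^\star-\tilde\theta$.

*Decomposition.* With a clean label, the last factor in (4) has absolute value at most $1/\kappa$. Its conditional mean is $\langle v,z\rangle+R(z)$, where $|R(z)|\le\langle v,z\rangle^2/2$. Lemma VI.1 therefore gives
$$G^{-1}(\hat\theta-\theta^\star)=-Gv/t+\mathbb E_\xi[wR\,Gz]+\zeta+\zeta',$$
where $\zeta$ is a centered i.i.d. average and $\zeta'$ is the effect of the flips. Since $\|G\|\le\sqrt t$ and $w\|Gz\|\le\sqrt d$, we have $\|Gv/t\|\le2/\sqrt t$ and $\|\zeta'\|\le\sqrt d\,C/(\kappa t)$.

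*Remainder.* For a unit vector $x$, the variable $X=w\langle x,Gz\rangle$ satisfies $|X|\le\sqrt d$ and $\mathbb E_\xi X^2\le1$. So any event $F$ with $\xi(F)\le a+b$, where $a,b\ge0$, satisfies
$$\mathbb E_\xi[|X|\mathbf 1_F]\le\min\{\sqrt{a+b},\sqrt d\,(a+b)\}\le\sqrt{2a}+2\sqrt d\,b.$$
Summing over the scales of Lemma VI.2, we also have
$$\langle v,z\rangle^2\le4/t^2+4\sum_ss^2\mathbf 1\{|\langle v,z\rangle|>s\}.$$
Take $a$ and $b$ to be the two terms in that lemma. There are at most $\Lambda$ scales, so
$$\|\mathbb E_\xi[wR\,Gz]\|\le\frac{c\Lambda^{3/2}}{\kappa\sqrt t}+\frac{c\sqrt d\,C}{\kappa t}.$$

*Noise.* Let $y=2d_N+2\Lambda$. For a fixed unit vector $x$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$|\langle x,\zeta\rangle|\le\frac c\kappa\Big(\sqrt{\frac yt}+\frac{\sqrt d\,y}t\Big)\le\frac{c\Lambda}\kappa\sqrt{\frac{d_N}t}.\tag{12}$$
If $d_N=d$, a $1/2$-net of the sphere of size $5^d$ extends (12) to all $x$, with a doubled constant.

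If $d_N=\log N$, call a trajectory exceptional when $z\ne0$ and (12) fails at $x=Gz/\|Gz\|$. The expected $P_\pi$-mass of such trajectories is at most $2e^{-y}$. By Markov's inequality and a union bound, their mass is at most $e^{-\Lambda}$ under every $P_\pi$. It is then at most $e^{-\Lambda}/\alpha\le1/t$ under every $\xi'\in\mathcal Q$. In both cases, the failure probability is at most $2e^{-\Lambda}$.

*Conclusion.* By (3),
$$|\hat J(\pi)-J(\pi)|\le\max_{\xi'\in\mathcal Q}\mathbb E_{\xi'}|\operatorname{clip}\langle\hat\theta,z\rangle-r|.$$
Exceptional trajectories contribute at most $2/t$. On the others, bound the integrand by $|\langle G^{-1}(\hat\theta-\theta^\star),Gz\rangle|$. The estimates above and $\mathbb E_{\xi'}\|Gz\|\le\frac32\sqrt d$ then give $\varepsilon_t$. ∎

### D. Proof of Theorem VI.4

The bound is trivial if $n<1$. For the analysis, complete all phases beyond episode $K$ with clean labels. There are at most $\Lambda$ phases, so Lemma VI.3 holds in all of them with probability at least $1-1/K$.

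On this event, an optimal policy always survives, and every survivor of phase $t$ has gap at most $4\varepsilon_t$. Phase $t$ has expected length $2t/\alpha$. The last phase has $t>n/2$, so at most $2t/\alpha$ episodes follow it. The expected regret is therefore at most $2+4/\alpha+(c/\alpha)\sum_tt\varepsilon_t$. Summing over the powers of two up to $n$ proves the theorem. ∎

## Appendix C: Proofs of the Lower Bounds

### A. Proof of Theorem VII.1

*Instance.* Let $m=\lfloor D\rfloor-1$, and use orthonormal vectors $e_0,\dots,e_m$. Controller 1 produces each of the features $\pm e_1,\dots,\pm e_m$ with probability $\bar\alpha/m$. Controller 2 produces $e_0$ with probability $\bar\alpha$. Both otherwise produce feature zero.

If $\theta_0\le0$, zero is an $\alpha$-quantile of both returns, so
$$J(1)=-\frac{\bar\alpha}\alpha\cdot\frac1m\sum_{j=1}^m|\theta_j|,\qquad J(2)=\frac{\bar\alpha}\alpha\theta_0.$$

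*Priors.* Let $Q=2\lceil\log m\rceil$. By [9, Lemma 1], there are probability measures $\rho_0,\rho_1$ on $[-1,1]$ with equal moments up to order $Q$ and
$$\int|u|\,d\rho_1-\int|u|\,d\rho_0=2\delta_Q.$$
Here $\delta_Q$ is the error of best uniform approximation of $|u|$ by polynomials of degree $Q$, and $Q\delta_Q\to0.280\ldots$ So the difference is at least $1/(2Q)$ when $D_0$ is large.

Put $\epsilon=\frac14\sqrt{m/\bar n}$ and $h=\epsilon/(2\kappa)$. Since $m\le\kappa\sqrt{\bar n}$, we have $h\le1/(8\sqrt m)$. Under prior $i\in\{0,1\}$, draw $u_1,\dots,u_m$ independently from $\rho_i$ and define $\theta_j$ by $\sigma(\theta_j)=(1+\epsilon u_j)/2$. Then
$$|\theta_j|\le h,\qquad\Big|\theta_j-\frac{\epsilon u_j}{2\sigma'(0)}\Big|\le\frac{h^2}2.$$
Let $a_i$ be the mean of $|\theta_j|$ under prior $i$. For large $D_0$,
$$a_1-a_0\ge\frac h{4Q}-h^2\ge\frac h{8Q}.$$
Set $\theta_0=-(a_0+a_1)/2$ under both priors. Then $\|\theta\|^2\le(m+1)h^2\le1$.

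The average $\frac1m\sum_j|\theta_j|$ has standard deviation at most $h/\sqrt m$. For large $D_0$, it lies within $(a_1-a_0)/4$ of $a_i$ with probability at least $7/8$. On that event, controller 1 is optimal under prior 0 and controller 2 is optimal under prior 1, with gap at least
$$\Delta=\frac{\bar\alpha h}{32\alpha Q}.$$

*Indistinguishability.* Draw $K$ outcomes and labels for each controller in advance, and reveal them all. The data of controller 2 have the same law under both priors.

Condition on the outcomes of controller 1, and let $n_j$ count those equal to $\pm e_j$. Multiplying $2L-1$ by the sign of the outcome gives $n_j$ signs that, given $u_j$, are independent with mean $\epsilon u_j$. Under prior $i$, their density relative to uniform signs is $\int\prod_l(1+\epsilon uy_l)\,d\rho_i(u)$. By Parseval's identity and moment matching, the two laws have total variation distance at most
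$$\Big(\sum_{l>Q}\binom{n_j}l\epsilon^{2l}\Big)^{1/2}.$$
Since $n_j\sim\operatorname{Bin}(K,2\bar\alpha/m)$,
$$\mathbb E\binom{n_j}l\epsilon^{2l}\le(2\bar n\epsilon^2/m)^l=8^{-l}.$$
The coordinates are independent given the outcomes. By subadditivity and Jensen's inequality, the two laws of the full data are within $m\,8^{-Q/2}\le1/m$ in total variation.

*Regret.* Let $T$ count the executions of controller 1. The two Bayes regrets sum to at least
$$\Delta\big(\mathbb E_0[K-T]+\mathbb E_1T-K/4\big)\ge\Delta K(3/4-1/m)\ge\Delta K/2.$$
Finally, $\Delta K=\sqrt{m\bar n}/(256\kappa\alpha Q)$. ∎

### B. Proof of Proposition VII.2

*Instance.* Take integers $\ell\ge1$ and $m\ge2$ with $m^\ell\le N$ and $\ell m\le d-1$. Use orthonormal vectors $e_0$ and $e_{i,j}$ for $i\in[\ell]$, $j\in[m]$, and put $e_{i,0}=0$. Controller $a\in[m]^\ell$ produces the feature
$$2^{-1/2}\Big(\ell^{-1/2}\sum_ie_{i,a_i}-e_0\Big)$$
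with probability $\alpha/2$, and zero otherwise. For $a^\star\in\{0,\dots,m\}^\ell$ and $0<\Delta\le1/2$, let
$$\theta=\sqrt2\,\Delta\Big(\ell^{-1/2}\sum_ie_{i,a_i^\star}+e_0\Big)\in\Theta.$$
Then $J(a)=-\frac\Delta{2\ell}|\{i:a_i\ne a_i^\star\}|$.

Fix $i$ and the other coordinates of $a^\star$. Let $\mathbb P_j$ be the law of the observations when $a_i^\star=j$, and let $T_j$ count episodes with $a_i=j$. Suppose that
$$\frac1m\sum_{j=1}^m\operatorname{TV}(\mathbb P_0,\mathbb P_j)\le\frac14.\tag{13}$$
Then $\frac1m\sum_j\mathbb E_jT_j\le K/m+K/4\le3K/4$. If (13) always holds, the Bayes regret for uniform $a^\star\in[m]^\ell$ is at least $\Delta K/8$.

*Exploration.* Use no flips. The label means lie in $[1/4,3/4]$ and differ by at most $2\kappa\Delta/\ell$, so
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\le11\alpha\kappa^2\Delta^2\,\mathbb E_0T_j/\ell^2.$$
Pinsker's and Jensen's inequalities give (13) for $\Delta=\min\{\frac12,\frac\ell{10\kappa}\sqrt{m/n}\}$.

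If $N<d$, take $\ell=1$ and $m=N$. Otherwise, take $\ell=\min\{\lfloor\log_dN\rfloor,\lfloor(d-1)/2\rfloor\}$ and $m=\lfloor(d-1)/\ell\rfloor$. In that case $\ell^2m\ge\Gamma/(c\log d)$.

*Corruption.* Let $C>0$, $\ell=1$ and $m=\min\{N,d-1\}$. When $a^\star=j$, the adversary randomly turns ones into zeros on the nonzero outcome of controller $j$, lowering the label mean from $1/2$ to $\sigma(-\Delta)$. It stops when its budget is exhausted.

Without stopping, the observations have law $\mathbb P_0$, and the expected number of flips is at most $\alpha\kappa\Delta\,\mathbb E_0T_j$. By Markov's inequality, $\operatorname{TV}(\mathbb P_0,\mathbb P_j)\le\alpha\kappa\Delta\,\mathbb E_0T_j/C$. So (13) holds for $\Delta=\min\{\frac12,\frac{mC}{4\kappa n}\}$.

Taking the larger of the two lower bounds proves the proposition. ∎

### C. Proof of Theorem VII.3 and Corollary VII.4

For the lower bound, combine Theorem VII.1 with Proposition VII.2. If $D<D_0$, the middle term of (2) is at most a constant times the first.

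For the upper bound, regret never exceeds $2K$. If $N\le d$, use Theorem V.4 and $N\le\Gamma/\log2$. If $N>d$, use Theorem VI.4 and $d\,d_N\le\Gamma\log d$, which holds because $x/\log x$ increases for $x\ge3$.

For the corollary, Theorem V.4 is uniform in $d$ because $D\le\kappa\sqrt{\bar n}$. For the lower bound, take $d>\max\{N,K\}$, so that $\Gamma\ge N\log 2$ and $D=\kappa\sqrt{\bar n}$. ∎

### D. Proof of Proposition VII.5

WSP-CVaR-RLHF uses
$$\Sigma_k=\lambda I_d+\kappa\sum_{i<k}w_iz_iz_i^\top,\qquad w_i=\min\{1,\chi/\|z_i\|_{\Sigma_i^{-1}}\}.$$
It plans optimistically over
$$\mathcal C_k=\{\theta\in\Theta:\|\theta-\hat\theta_k\|_{\Sigma_k}\le\sqrt\lambda+\chi C+\psi_k\},$$
where $\psi_k$ is its self-normalized noise radius. When no label is flipped, the proof of [1, Lemma V.1] shows that, with probability at least $1-\delta_{\rm cs}$,
$$\|\hat\theta_k-\theta^\star\|_{\Sigma_k}\le\sqrt\lambda\|\theta^\star\|+\psi_k\quad\text{for all }k.\tag{14}$$

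*Instance.* Let $m=d-1$. Controller 1 produces each of $e_1,\dots,e_m$ with probability $\alpha/m$, and $e_0$ otherwise. Controller 2 always produces the reference, so its value is zero under every parameter. The adversary does nothing. Put
$$\Delta=\min\Big\{\frac1{4\sqrt m},\frac{\sqrt m\,C}{3\kappa n}\Big\},\qquad \theta^\star=\tfrac14e_0-\Delta\sum_{j=1}^me_j,\qquad \theta'=\tfrac14e_0+\Delta\sum_{j=1}^me_j.$$
Both vectors have norm at most $1/2$. Controller 1 has value $-\Delta$ under $\theta^\star$ and $\Delta$ under $\theta'$.

*Design matrix.* The matrix $\Sigma_k$ is diagonal, and each visit to $e_j$ raises the square root of its $j$th entry by at most $\kappa\chi/2$. Let $n_j$ count $e_j$ among $K$ outcomes of controller 1 drawn in advance. Then
$$\|\theta'-\theta^\star\|_{\Sigma_k}\le2\Delta\sqrt{m\lambda}+\kappa\chi\Delta\Big(\sum_{j=1}^mn_j^2\Big)^{1/2}.$$
We have $\mathbb E\sum_jn_j^2\le n+n^2/m\le2n^2/m$. With probability at least $3/4$, the square root is thus at most $3n/\sqrt m$, and the right side is at most $\sqrt\lambda/2+\chi C$.

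*Regret.* Together with (14), this shows that $\theta'\in\mathcal C_k$ for all $k$ with probability at least $1/4$. On that event, controller 1 always has positive optimistic value and is executed in every episode. The regret is then $\Delta K$. ∎

## References

[1] X. Ni and L. Lai, "Robust risk-sensitive reinforcement learning from corrupted human feedback," arXiv:2609.38938, 2026.

[2] K. Wang, N. Kallus, and W. Sun, "Near-minimax-optimal risk-sensitive reinforcement learning with CVaR," *ICML*, 2023.

[3] Y. Chen, "Continuity-free near-minimax leading-order regret for CVaR-UCBVI," arXiv:2608.28960, 2026.

[4] Q. Di, J. He, and Q. Gu, "Nearly optimal algorithms for contextual dueling bandits from adversarial feedback," *ICML*, 2025.

[5] I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett, "Stochastic linear bandits robust to adversarial attacks," *AISTATS*, 2021.

[6] H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei, "Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification," *NeurIPS*, 2024.

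[7] Q. Di and Q. Gu, "Nearly minimax optimal regret for adversarial linear bandits with strong corruptions," arXiv:2610.38243, 2026.

[8] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[9] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, pp. 1012–1041, 2011.

[10] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," *NeurIPS*, 2022.

[11] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[12] S. Curi, K. Y. Levy, S. Jegelka, and A. Krause, "Adaptive sampling for stochastic risk-averse learning," *NeurIPS*, 2020.

[13] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

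[14] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," *NeurIPS*, 2011.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[16] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[17] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.

[18] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.
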